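# EMBEDDING NOISE THAT FOLLOWS THE LEARNING RATE MAXIMIZES THE INPUT MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdaNoiseSFT adds Gaussian noise to token embeddings with a variance proportional to the learning rate (LR). Its analysis shows that the noise stops doing harm as the LR decays, but not what the final model gains from it. We show that the gain is optimal worst-case robustness. Consider stochastic gradient descent with cross-entropy loss, let $B$ be the sum of the LRs, and let $r_*$ be the largest radius at which the model can classify balls around the training inputs correctly. When the noise follows an LR that decays to zero, the last iterate has worst-case loss at most $B^{-(1-r^2/r_*^2)+o(1)}$ at every radius $r<r_*$. Training uses no attack and no knowledge of $r_*$. We prove this for any smooth architecture whose tangent features separate the balls late in training. Under a loose norm constraint, we prove it for linear models and wide ReLU networks with no condition on the run. A ReLU network of polylogarithmic width then approaches the largest input margin of any classifier. No noise schedule improves the exponent in the worst case, and we characterize the nonincreasing schedules that attain it on every linear problem. Coupling to the LR qualifies under every Lipschitz decay to zero. Fixed noise, abrupt removal, and all schedules that ignore the training horizon fail, and every time taper fails for some LR shape.

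## 1 INTRODUCTION

Noise on token embeddings improves the fine-tuning of language models (Jain et al., 2024). Anonymous (2026) propose AdaNoiseSFT, which makes the noise variance proportional to the learning rate (LR). They prove that this removes the gradient bias of fixed noise. Their bounds are best when there is no noise at all, so the bounds cannot explain why noise helps. Their case study shows the gap. Switching the noise off for the last quarter of training gives the smallest clean gradient, but letting it fade with the LR gives the better model.

The missing question is what remains of the noise after it has vanished. One might expect that nothing remains. On separable data, clean training maximizes a margin measured in parameter space (Soudry et al., 2018), and such solutions can be far from robust (Vardi et al., 2022). We study the *input margin*, the distance from the training inputs to the decision boundary. A run whose LRs sum to $B$ responds to noise of variance $s$ out to a distance of about $\sqrt{2s\log B}$. When the noise follows the LR, this distance passes slowly through every value. The model freezes once it drops below the best possible margin.

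Our contributions are the following.

- We prove that noise coupled to the LR gives a polynomially small worst-case loss at all attainable radii in one run. The theorem needs neither convexity nor homogeneity (Theorem 1).
- We remove the condition on the run for almost linear models (Theorem 2). Wide ReLU networks approach the optimal input margin on every binary dataset without conflicting labels (Corollary 1).
- We prove that the rate is optimal over all noise schedules, and we give a necessary and sufficient condition for attaining it (Theorem 3). No schedule meets the condition without knowing the horizon (Proposition 1).

## 2 Related Work

**Noise and margins.** Small input noise acts as a smoothness penalty (Bishop, 1995). Tong and Koller (2000) show that the best hyperplane for Gaussian-smoothed data approaches the maximum margin hyperplane as the variance vanishes. This is a static ancestor of our result, with no training dynamics. Rajput et al. (2019) obtain a constant fraction of the best margin from random perturbations, for hyperplanes and for classifiers that respect convex hulls. Their noise scale is calibrated to that margin, and the square root of the logarithm already appears in their bounds. Ford et al. (2019) relate errors under noise to adversarial examples. Cohen et al. (2019) certify a smoothed classifier, whereas our guarantee concerns the trained model itself.

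**Schedules.** The closest work on joint schedules is Hanin and Sun (2021). They give conditions on the LR and the noise under which linear regression reaches the minimum norm solution. Noise levels of order $1/\log t$ are familiar from simulated annealing (Hajek, 1988). Kornowski and Shamir (2026) prove a different benefit of knowing the horizon, for step sizes in convex optimization.

**Implicit bias and robust training.** Homogeneous networks trained without noise approach stationary points of the parameter margin (Lyu and Li, 2020; Schechtman and Schreuder, 2025). Guarantees for adversarial training of wide networks take an attack and its radius as input (Gao et al., 2019). We borrow separation by tangent features from Nitanda et al. (2019) and Ji and Telgarsky (2020). Our Lemma 2 and our count of ReLU sign changes follow the latter. The new steps are the two arguments that freeze the last iterate and the lower bound.

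## 3 Setting

### 3.1 Worst-case loss and input margin

There are $n$ examples with labels $y_i$ in a finite vocabulary. In next-token prediction, an example is one position of one sequence. The logits of example $i$ are $f_i(\theta,\delta)$, where $\theta$ is the change from the initial weights and $\delta\in\mathbb R^d$ is added to the embeddings. For $z=(i,y,\delta)$ with $y\ne y_i$, write $|z|=\|\delta\|$ and

$$q(\theta,z)=f_i(\theta,\delta)_{y_i}-f_i(\theta,\delta)_y,\qquad \ell_i(\theta,\delta)=\log\Big(1+\sum_{y\neq y_i}e^{-q(\theta,z)}\Big).$$

The worst-case loss at radius $r$ is $\mathcal L_r(\theta)=\max_i\sup_{\|\delta\|\le r}\ell_i(\theta,\delta)$, so $\mathcal L_0$ is the largest clean loss. The input margin is $\inf\{|z|:q(\theta,z)\le0\}$. It is at least $r$ whenever $\mathcal L_r<\log2$.

We call $r_*>0$ *attainable on a set $\Theta$* if for every $r<r_*$ there is $\gamma\in(0,1]$ such that each $\theta\in\Theta$ has a unit vector $h$ with

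$$\langle\nabla q(\theta,z),h\rangle\ge\gamma\quad\text{for all }|z|\le r. \tag{1}$$

Gradients are taken in $\theta$. For a linear model $q=\langle\theta,\psi(z)\rangle$ with continuous features, the attainable radii are those up to the best input margin of the model.

### 3.2 Training procedure

At update $t=1,\dots,T$, stochastic gradient descent (SGD) draws a minibatch of independent uniform examples and one independent perturbation $\xi_t\sim\mathcal N(0,s_tI)$. It sets $\theta_{t+1}=\theta_t-\eta_t\hat g_t$, where $\hat g_t$ is the minibatch average of $\nabla\ell_i(\theta_t,\xi_t)$. *Projected SGD* then projects onto the ball $\|\theta\|\le D$.

Schedules are deterministic and may depend on $T$. We count updates after warmup and assume $0\le\eta_t\le1$ and $s_1\ge\dots\ge s_T=s_{T+1}\geq0$. The *budget* of a set of updates is the sum of their LRs. Define

$$B=\sum_{t\le T}\eta_t,\qquad U=\log B,\qquad R_t=\sqrt{2s_tU}.$$

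All limits take $T\to\infty$ with $B\to\infty$. The model and $\Theta$ may depend on $T$, but the data, $d$, and $\gamma$ do not.

### 3.3 Schedules that sweep

A schedule *sweeps* if, for all fixed $0<a<b$, the updates with $R_t\in[a,b]$ have budget $B^{1-o(1)}$.

An *LR shape* is a nonincreasing Lipschitz function $\alpha$ on $[0,1]$ with $\alpha(0)=1$ and $\alpha(1)=0$. It gives $\eta_t=\eta_{\max}\alpha(t/T)$, where $T^{-c}\le\eta_{\max}\le1$ for some $c<1$. Cosine, linear, and warmup stable decay schedules are examples. A *time taper* is $s_t=s_{\max}\nu(t/T)$ for a fixed nonincreasing $\nu$. The peak $s_{\max}>0$ is any constant.

## 4 Analysis

**Proposition 1** (Which schedules sweep)**.**

*(a) For every LR shape and every $\beta>0$, the AdaNoiseSFT rule $s_t=s_{\max}(\eta_t/\eta_{\max})^\beta$ sweeps. It also satisfies $\max\{\eta_t:R_t\le b\}\to0$ for every $b$.*

*(b) Every time taper fails to sweep for some LR shape.*

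*(c) Fixed noise does not sweep, with or without abrupt removal. Neither does any schedule whose values $(\eta_t,s_t)$ are independent of $T$.*

The proof is in Appendix A.2. The next two theorems show that sweeping gives the bound

$$\mathcal L_r(\theta_{T+1})\le B^{-(1-r^2/r_*^2)+\varepsilon}. \tag{2}$$

At $r=0$, Eq. (2) says that the clean loss is at most about $1/B$. For $r$ near $r_*$ and small $\varepsilon$, it says that the input margin is at least $r$.

**Assumption 1** (Smooth network)**.** *There is $N=B^{o(1)}$ such that, within distance one of $\Theta$ and for all $z$, the function $q$ is twice continuously differentiable in $\theta$, is $N$-Lipschitz in $\delta$, and satisfies $|q|\le N$, $\|\nabla q\|\le1$, and $\|\nabla^2q\|\le1$.*

The two bounds by one fix the units of $\theta$, and hence of $\eta_t$ and $\gamma$.

**Theorem 1** (Robustness of the last iterate)**.** *Let Assumption 1 hold and let $r_*$ be attainable on $\Theta$. Run SGD with a schedule that sweeps and has $\max\{\eta_t:R_t\le r_*\}\to0$. Let $\mathcal E$ be the event that $\theta_t\in\Theta$ whenever $R_t\le r_*$. For every $0\le r<r_*$ and $\varepsilon>0$, the probability that $\mathcal E$ holds and Eq. (2) fails tends to zero.*

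The proof is in Appendix A.3. The features and the direction $h$ may change along the run. Nothing is assumed about the phase with $R_t>r_*$, which under cosine LR and coupled noise is all but a vanishing fraction of training. The next theorem needs no event $\mathcal E$.

**Assumption 2** (Almost linear network)**.** *The radius $D$ satisfies $D/U\to\infty$ and $D=B^{o(1)}$. There are $N=B^{o(1)}$ and a constant $C_0$ such that, for $\|\theta\|,\|k\|\le D$ and all $z$, the function $q$ is $N$-Lipschitz in $\delta$, $\|\nabla q\|\le1$, $|q(0,z)|\le C_0$, and*

$$|q(k,z)-q(\theta,z)-\langle\nabla q(\theta,z),k-\theta\rangle|\le C_0 .$$

This covers linearized fine-tuning with bounded pretrained logits and bounded Lipschitz features. The choice $D=U^2$ needs no tuning.

**Theorem 2** (Global guarantee)**.** *Let Assumption 2 hold and let $r_*$ be attainable on $\{0\}$. Run projected SGD from any point of the ball with a schedule that sweeps. For every $0\le r<r_*$ and $\varepsilon>0$, Eq. (2) holds with probability tending to one.*

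The proof is in Appendix A.4. For a concrete network, take inputs $x_i\in\mathbb R^d$ with labels $y_i=\pm1$. Let $\Delta>0$ be the least distance between inputs with opposite labels. No classifier has input margin above $\Delta/2$. Put $\tilde x=(x,1)/\|(x,1)\|$, draw $w_1,\dots,w_m$ independently and uniformly from the unit sphere, and set $q=y_iF(\theta,x_i+\delta)$ with

$$F(\theta,x)=\frac1{\sqrt{2m}}\sum_{j=1}^m\big(\langle w_j+\theta_j^+,\tilde x\rangle_+-\langle w_j+\theta_j^-,\tilde x\rangle_+\big).$$

Here $u_+=\max(u,0)$, and its derivative at zero is taken to be zero.

**Corollary 1** (ReLU networks reach the optimal margin)**.** *Take $D=U^2$ and $m=\lceil U^{16}\rceil$, and train by projected SGD with noise coupled to any LR shape. Then the conclusion of Theorem 2 holds with $r_*=\Delta/2$, and the input margin of the last iterate tends to $\Delta/2$ in probability.*

The proof is in Appendix A.5. It remains to ask whether another schedule can do better, and whether sweeping is needed.

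**Theorem 3** (Optimal rate and necessity of sweeping)**.** *Run SGD from $\theta_1=0$, with or without projection.*

*(a) For all $r_*,\varepsilon>0$ there is a linear problem with best margin $r_*$ on which every schedule has $\mathcal L_r(\theta_{T+1})\ge B^{-(1-r^2/r_*^2)-\varepsilon}$ for all $r<r_*$, with probability tending to one.*

*(b) Suppose that along a sequence of horizons the updates with $R_t\in[a,b]$ have budget at most $B^{1-c}$, where $0<a<b$ and $c>0$. For every $\varepsilon>0$ there are $\kappa>0$ and a linear problem with best margin at least $b-\varepsilon$ with the following property. With probability tending to one along the sequence, the last iterate has $\mathcal L_0\ge\frac12B^{-1+\kappa}$ or input margin at most $a+\varepsilon$.*

*Both problems satisfy Assumption 2 for every admissible $D$. Hence a schedule gives the conclusion of Theorem 2 on every problem if and only if it sweeps.*

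The proof is in Appendix A.6.

**What the theorems show and what they leave open.** The results separate the three branches of the case study of Anonymous (2026). A tail coupled to the LR sweeps, even after a long phase of fixed noise. Continued fixed noise and abrupt removal skip every interval $[a,b]$. On some problems they therefore fit the clean data slowly or keep an arbitrarily small fraction of the best margin. The results do not rank two schedules that both sweep, such as a linear taper and LR coupling under cosine LR. They also do not single out $\beta=1$.

## 5 Conclusion

Noise that fades with the LR leaves a permanent effect. In the settings above it gives the attainable input margin together with a vanishing clean loss, at the best rate that any noise schedule can guarantee. The exact requirement is that every noise level of order $1/\log B$ receives budget $B^{1-o(1)}$. Meeting it requires knowledge of the horizon, and the LR decay supplies that knowledge.

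## Limitations

The results are asymptotic. The $o(1)$ terms include $d\log N/\log B$, so the bounds need horizons at least exponential in $d$ and do not predict benchmark scores. The margin is measured on the training set. The optimizer is SGD and not Adam. Theorem 1 does not bound the probability of $\mathcal E$, and Theorem 2 uses a projection. Coupling to a step LR that ends on a positive plateau does not sweep.

# A Proofs

Throughout, $T$ is large, $\mathbb E_t$ conditions on the history before update $t$, and $c,C>0$ are constants independent of $T$. We enlarge $N$ so that $N\ge U$. We use the maximal inequality $\Pr(\sup_tM_t\ge x)\le\mathbb EM_1/x$ for nonnegative supermartingales.

### A.1 Gaussian estimates

**Lemma 1.** *Fix $r>0$. The following hold uniformly for $R$ in a compact subset of $(0,\infty)$ and measurable $\Phi\ge0$.*

*(a) If $R_t\le R$, then $\Pr(\|\xi_t\|>r)\le B^{-r^2/R^2+o(1)}$ and $\mathbb E[B^{\|\xi_t\|^2/R^2}\mathbf 1_{\|\xi_t\|\le r}]\le B^{o(1)}$.*

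*(b) If $R_t=R$, $\|\delta\|\le r$, and $\Phi\ge c\,\Phi(\delta)$ within distance $1/N$ of $\delta$, then $\Phi(\delta)\le B^{\|\delta\|^2/R^2+o(1)}\,\mathbb E\Phi(\xi_t)$.*

*(c) Let $\lambda=r^2/4$. If $0<R_t\le R$, $u\ge t$, and $\Phi$ vanishes on $\|\delta\|\le r$, then $\mathbb E\Phi(\xi_u)\le e^{-\lambda(1/s_u-1/s_t)}\,\mathbb E\Phi(\xi_t)$, where $1/0=\infty$.*

*Proof.* Both parts of (a) follow from $\mathbb E\exp((U-1)\|\xi_t\|^2/R^2)\le U^{d/2}$. For (b), the ball of radius $1/N$ has volume $B^{-o(1)}$, and the density on it is at least $cB^{-\|\delta\|^2/R^2}$. For (c), the case $s_u=0$ is trivial. Otherwise put $x=1/s_u-1/s_t$. Outside the ball of radius $r$, the density ratio is at most $(1+s_tx)^{d/2}e^{-xr^2/2}$. This is at most $e^{-\lambda x}$ once $ds_t\le r^2/2$. □

### A.2 Proof of Proposition 1

Every LR shape has $B\asymp\eta_{\max}T$ and $U\asymp\log T$.

(a) The condition $R_t\in[a,b]$ means $\alpha(t/T)\in[c_1U^{-1/\beta},c_2U^{-1/\beta}]$ with constants $0<c_1<c_2$. Since $\alpha$ is Lipschitz, it needs at least $cTU^{-1/\beta}$ updates to cross this interval. Their budget is at least $cBU^{-2/\beta}$. Also $R_t\le b$ gives $\eta_t\le c_2U^{-1/\beta}$.

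(b) If $\nu=0$ on $(0,1]$, there is no noise. Otherwise take $\alpha(\tau)$ proportional to $\int_\tau^1e^{-1/\nu(x)}dx$, so that $\alpha\le Ce^{-1/\nu}$. If $R_t\le1$, then $\nu(t/T)\le1/(2s_{\max}U)$. These updates have budget at most $CB^{1-2s_{\max}}$.

(c) With fixed or removed noise, each $R_t$ is zero or of order $\sqrt U$. Now suppose that a schedule independent of $T$ sweeps, and write $B_T,U_T$ for its values at horizon $T$. The interval $[1/2,1]$ is visited, so $s_T\le1/(2U_T)$. Choose $T'$ with $U_{T'}=2U_T+o(1)$. At horizon $T'$, every update with $R_t\in[2,3]$ has $s_t\ge2/U_{T'}>s_T$, so $t<T$. These updates have budget at most $B_T=B_{T'}^{1/2+o(1)}$, a contradiction. □

### A.3 Proof of Theorem 1

Since $\mathcal L_0\le\mathcal L_r$, we may assume $r>0$. Fix $r<r_1<r_2<r_3<r_4<r_*$, and take $\gamma$ from Eq. (1) at radius $r_4$. It suffices to prove Eq. (2) with $r_1$ in place of $r_*$, because $r_1$ can be arbitrarily close to $r_*$. Let $t_3$ and $t_2$ be the first times with $R_t\le r_3$ and $R_t\le r_2$, and let $t_1$ be the last time with $R_t\ge r_1$. Sweeping gives $t_3<t_2<t_1<T$ and $R_{t_j}\to r_j$.

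For a uniform example and noise $\xi$ of variance $s$, define

$$L(\theta,s)=\mathbb E\ell_i(\theta,\xi),\qquad O(\theta,s)=\mathbb E[\ell_i\mathbf 1_{\|\xi\|>r}],\qquad P(\theta,s)=\mathbb E[1-e^{-\ell_i}].$$

A subscript $t$ means evaluation at $(\theta_t,s_t)$. Since $\ell_i\le CN$, we have $cL/N\le P\le L$.

**One gradient step.** Assumption 1 gives $\|\nabla\ell_i\|\le1-e^{-\ell_i}$ and $\|\nabla^2\ell_i\|\le2(1-e^{-\ell_i})$. Along a step that starts in $\Theta$, the logarithms of $\ell_i$, $L$, $O$, and $P$ therefore change by at most the step length. Similarly, $\log\ell_i$ is $N$-Lipschitz in $\delta$. We also have $\|\hat g_t\|\le1$ and $\mathbb E_t\|\hat g_t\|\le P_t$. Taylor's formula gives

$$\mathbb E_tL(\theta_{t+1},s_t)\le L_t-\eta_t\|\nabla L_t\|^2+e\,\eta_t^2P_t^2 .$$

For $t\ge t_3$, Lemma 1(a) gives $\Pr(\|\xi_t\|>r_4)\le p$ with $p=B^{-1-c}$. Pairing $\nabla L_t$ with $h$ yields $\|\nabla L_t\|\ge\gamma P_t-2p$, so $\|\nabla L_t\|^2\ge\gamma^2P_t^2/2-4p^2$. Since $\eta_t\le\gamma^2/12$,

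$$\mathbb E_tL(\theta_{t+1},s_t)\le L_t-\tfrac{\gamma^2}4\eta_tP_t^2+4\eta_tp^2. \tag{3}$$

**Lowering the noise.** For any $\Phi\ge0$, the quantity $s^{d/2}\mathbb E\Phi(\xi)$ is nondecreasing in $s$. For $\sqrt s\le1/N$, write $\xi=\sqrt sZ$ with $Z$ standard Gaussian. Then $\ell_i(\theta,\xi)$ is within a factor $e^{\|Z\|}$ of $\ell_i(\theta,0)$. Hence $\log L$ is $C_dN$-Lipschitz in $\sqrt s$ on this range, with $C_d=\mathbb E[\|Z\|e^{\|Z\|}]/\mathbb Ee^{-\|Z\|}$.

Set $\omega(s)=s^{d/2}$ for $\sqrt s\ge1/N$, and $\omega(s)=N^{-d}e^{-C_d(1-N\sqrt s)}$ otherwise. Both $\omega(s)$ and $\omega(s)L(\theta,s)$ are nondecreasing in $s$. Put $\omega_t=\omega(s_t)\le1$ and $b_0=\omega(0)/B=B^{-1-o(1)}$, and define for $t\geq t_3$

$$b_t=b_0\Big(1+\frac4B\sum_{u\ge t}\eta_u\Big),\qquad Y_t=\omega_tL_t+b_t,\qquad Y_t'=\omega_tL(\theta_{t+1},s_t)+b_{t+1}.$$

Here $b_0\le b_t\le5b_0$ and $p^2\le b_0/B$. For $\theta_t\in\Theta$, Eq. (3) gives

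$$\mathbb E_tY_t'\le Y_t-\tfrac{\gamma^2}4\omega_t\eta_tP_t^2,\qquad Y_{t+1}\le Y_t'. \tag{4}$$

**The loss becomes small.** Let $\tilde Y_t=Y_t$ before the first time $t\ge t_3$ with $\theta_t\notin\Theta$, and $\tilde Y_t=0$ from then on. This is a supermartingale. By Eq. (4) and Jensen's inequality, its mean $m_t$ satisfies

$$m_{t+1}\le m_t-cN^{-2}\eta_t(m_t-5b_0)_+^2 .$$

If $m_{t_2}\ge10b_0$, then $1/m_{t+1}\ge1/m_t+cN^{-2}\eta_t/4$ for $t_3\le t<t_2$. These updates have budget $B^{1-o(1)}$. In either case $m_{t_2}\le B^{-1+o(1)}$.

By the maximal inequality, there is a deterministic $\bar Y=B^{-1+o(1)}$ with $\bar Y\geq b_0$ such that $\sup_{t\ge t_2}\tilde Y_t\le\bar Y$ with probability tending to one. On this event and $\mathcal E$, Lemma 1(b) gives

$$\mathcal L_r(\theta_t)\le B^{-(1-r^2/r_1^2)+o(1)}\qquad(t_2\le t\le t_1). \tag{5}$$

We will show that the path after $t_1$ has length $o(U)$.

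**Two sums of size $o(U)$.** Let $\sigma$ be the first $t\ge t_2$ at which $\theta_t\notin\Theta$, $Y_t>\bar Y$, $\mathcal L_r(\theta_t)>1$, or $t=T+1$. Put $J_t=\log(Y_t'/Y_{t+1})\ge0$. Take logarithms in Eq. (4), apply Jensen's inequality, and telescope. This gives

$$\mathbb E\sum_{t_2\le t<\sigma}\Big(\frac{\gamma^2\omega_t\eta_tP_t^2}{4Y_t}+J_t\Big)\le\log(\bar Y/b_0)=o(U).$$

Let $x_t=\omega_tO_t/Y_t$ be the share of $Y_t$ due to perturbations longer than $r$. For $t_2\le t<\sigma$ we have $P_t\ge(L_t-O_t)/2$, because $\ell_i\le1$ on the balls of radius $r$.

Suppose $x_t\le1/2$. If $Y_t>20b_0$, then $\omega_tP_t\ge Y_t/8$. Otherwise $P_t\le20/B$. In both cases $\eta_tP_t\le8\omega_t\eta_tP_t^2/Y_t+20\eta_t/B$. Therefore

$$S=\sum_{t_2\le t<\sigma}\|\theta_{t+1}-\theta_t\|\mathbf 1_{x_t\le1/2}\qquad\text{and}\qquad J=\sum_{t_2\le t<\sigma}J_t$$

have expectation $o(U)$. By Markov's inequality, $S+J=o(U)$ with probability tending to one. We work on this event and the event of Eq. (5), where $\sigma>t_1$.

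**Long perturbations stop mattering.** Put $x_t'=\omega_tO(\theta_{t+1},s_t)/Y_t'$. Let $v_t=\log\min(x_t,1/2)$, and define $v_t'$ in the same way from $x_t'$. The value $-\infty$ is allowed, and it persists once the noise is zero. The gradient step satisfies

$$v_t'\le v_t+2\|\theta_{t+1}-\theta_t\|\mathbf 1_{x_t\le1/2}+\log(b_t/b_{t+1}), \tag{6}$$

since $v_t$ is already maximal when $x_t>1/2$. Let $\Gamma_t=\lambda(1/s_{t+1}-1/s_t)$. We claim that

$$v_{t+1}\le v_t'-\Gamma_t/5+J_t\qquad\text{if }x_t'\le1/2\text{ or }t<t_1. \tag{7}$$

Lemma 1(c) gives $x_{t+1}\le x_t'e^{-\Gamma_t+J_t}$. This proves the claim if $x_t'\le1/2$. It also proves it if $\Gamma_t\ge2$, since $\log x_t'\le v_t'+\log2$.

In the remaining case $t<t_1$, so $\omega(s)=s^{d/2}$ at both variances. Lowering the noise then does not increase $\omega(L-O)$. Hence $J_t\ge1-Y_{t+1}/Y_t'\ge(1-e^{-\Gamma_t})/2\ge\Gamma_t/5$. Since $v_t'$ is maximal, the claim follows.

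The sum of $\Gamma_t$ over $t_2\le t<t_1$ is at least $cU$. Equations (6) and (7) give

$$v_{t_1}\le-cU/5+2S+J+\log5=-cU/5+o(U).$$

By induction on the same two equations, this bound holds for all later $v_t$ and $v_t'$ before time $\sigma$. Thus $x_t<1/2$ for $t_1\le t<\sigma$, and the path from $t_1$ to $\sigma$ has length at most $S=o(U)$. Each $\log\ell_i$ changes by at most this length, so Eq. (5) also holds at time $\sigma$. In particular $\mathcal L_r(\theta_\sigma)\le1$, which forces $\sigma=T+1$. □

### A.4 Proof of Theorem 2

Write $\bar q(\theta,z)=\langle\theta,\nabla q(0,z)\rangle$, so that $|q-\bar q|\le2C_0$ on the ball. The function $g(x)=\log(1+e^{-x})$ is convex. It satisfies $\frac12e^{-x_+}\le g(x)\le e^{-x}$ and $g(x-C)\le e^Cg(x)$. Define

$$H_t(\theta)=\sum_{i}\sum_{y\ne y_i}\mathbb E\,g\big(\bar q(\theta,(i,y,\xi_t))\big),\qquad\Lambda_t=\mathbb E_t\sum_{u\ge t}\eta_uH_u(\theta_u).$$

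**Lemma 2** (Comparison with a fixed point)**.** *For every $k$ in the ball that is determined before update $t$,*

$$\mathbb E_t\|\theta_{T+1}-k\|^2+c\Lambda_t\le\|\theta_t-k\|^2+C\sum_{u\ge t}\eta_uH_u(k).$$

*Proof.* The loss is convex in the margins $q$. Hence $\langle\nabla\ell_i(\theta),\theta-k\rangle\ge\ell_i(\theta)-\tilde\ell_i$, where $\tilde\ell_i$ is the loss at the margins $q(\theta)+\langle\nabla q(\theta),k-\theta\rangle$. These margins are within $3C_0$ of $\bar q(k)$. Also $\|\nabla\ell_i\|^2\le\ell_i$ and $\eta_u\le1$, and projection does not increase the distance to $k$. One update therefore raises $\|\theta-k\|^2$ by at most the minibatch average of $\eta_u(2\tilde\ell_i-\ell_i)$. Use $\max_yg(q)\le\ell_i\le\sum_yg(q)$, take expectations, and sum. □

Choose $0<r<r_1<\dots<r_4<r_*$ and $t_3,t_2,t_1$ as in Appendix A.3. Let $h$ satisfy Eq. (1) at $\theta=0$ and radius $r_4$. Lemma 1(a) gives

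$$\sum_{u\ge t_3}\eta_uH_u(Dh)\le CB\big(e^{-\gamma D}+DB^{-r_4^2/r_3^2+o(1)}\big)=o(1). \tag{8}$$

Lemma 2 with $k=Dh$ yields $\Lambda_t\le CD^2=B^{o(1)}$ for $t\ge t_3$. For $t\in I=[t_3,t_1]$, define

$$W_t=\sum_{u\ge t}\eta_ue^{-\lambda/s_u},\qquad Q_t=e^{\lambda/s_t}W_t\le B.$$

We have $Q_t\ge B^{1-o(1)}$ uniformly on $I$. To see this, fix a small $w>0$. One of finitely many intervals $[jw,(j+1)w]$ lies in $[R_t-2w,R_t)$. Its updates come after $t$ and contribute at least $B^{1-Cw-o(1)}$.

**A small loss freezes the run.** Fix $\zeta>0$ with $3\zeta<1-r^2/r_1^2$. Call $t\in I$ *good* if $H_t(\theta_t)\le B^{-1+\zeta}$. At a good time, Lemma 1(b) gives

$$\bar q(\theta_t,z)\ge U(1-|z|^2/R_t^2-3\zeta)\qquad(|z|\le r). \tag{9}$$

Take $k=(1-\vartheta)\theta_t+\vartheta Dh$ with $\vartheta=5\zeta U/(\gamma D)\le\zeta$. Then $\|k-\theta_t\|\le10\zeta U/\gamma$, and $\bar q(k,z)\ge U(1-|z|^2/R_t^2+\zeta)$ for $|z|\le r$. By Lemma 1(a), perturbations of length at most $r$ contribute at most $B^{-\zeta+o(1)}$ to $\sum_{u\ge t}\eta_uH_u(k)$.

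For longer perturbations, use $g(\bar q(k))\le g(\bar q(\theta_t))+g(\bar q(Dh))$. By Lemma 1(c) and Eq. (8), they contribute at most $Q_tH_t(\theta_t)+o(1)$. Lemma 2 now gives, at every good time,

$$\mathbb E_t\|\theta_{T+1}-\theta_t\|^2+\Lambda_t\le C_1\big(\zeta^2U^2+Q_tH_t(\theta_t)\big), \tag{10}$$

where $C_1\ge1$ does not depend on $\zeta$.

**Such a time occurs.** Let $\sigma$ be the first $t\in I$ with $Q_tH_t(\theta_t)\le\zeta^2U^2$, or $\infty$ if there is none. A finite $\sigma$ is good. For $t\in I$ with $t<\sigma$, we have $\Lambda_t\le2C_1Q_tH_t(\theta_t)$. For good $t$ this follows from Eq. (10). For other $t$ it holds because $Q_tH_t(\theta_t)\ge B^{\zeta-o(1)}$.

Put $X_t=\mathbb E[\Lambda_t\mathbf 1_{\sigma\ge t}]$. Since $\mathbb E_t\Lambda_{t+1}=\Lambda_t-\eta_tH_t(\theta_t)$ and $\eta_t/Q_t=1-W_{t+1}/W_t\le1/2$, we get for $t_3\le t<t_2$

$$X_{t+1}\le\Big(1-\frac{\eta_t}{2C_1Q_t}\Big)X_t\le\Big(\frac{W_{t+1}}{W_t}\Big)^{1/(4C_1)}X_t .$$

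The bounds on $Q_t$ give $W_t=B^{1-2\lambda/R_t^2+o(1)}$ on $I$. Thus $W_{t_2}/W_{t_3}$ is at most a negative power of $B$, and $X_{t_2}\le B^{-c}$.

If $\sigma=\infty$, then $\sum_{u=t_2}^{t_1}\eta_uH_u(\theta_u)\ge\zeta^2U^2B^{-o(1)}$ by sweeping. Hence $\Pr(\sigma=\infty)\le B^{-c+o(1)}$.

Finally, Eq. (10) at time $\sigma$ gives $\Pr(\sigma<\infty,\ \|\theta_{T+1}-\theta_\sigma\|>\varepsilon U/2)\le8C_1\zeta^2/\varepsilon^2$. Outside these two events, Eq. (9) yields $\mathcal L_r(\theta_{T+1})\le CB^{-(1-r^2/r_1^2)+3\zeta+\varepsilon/2}$. Let $T\to\infty$ and then $\zeta\to0$. □

### A.5 Proof of Corollary 1

We check the hypotheses of Theorem 2 on an event for the $w_j$ whose probability tends to one. Its proof uses Eq. (1) at a single radius, so this is enough. We have $F(0,x)=0$ and $\|\nabla F\|\le1$. On the ball, $F$ is $(\sqrt{2m}+D)$-Lipschitz in $x$.

**Linearization.** Only units whose activation differs between $\theta$ and $k$ contribute to the error in Assumption 2. Each contributes at most $(2m)^{-1/2}\|k_j^\pm-\theta_j^\pm\|$. Such a unit has $|\langle w_j,\tilde x\rangle|\le D^{-2}$, or one of its two displacements exceeds $D^{-2}$.

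At most $2D^6\le2m/D^2$ units are of the second kind. The slab that defines the first kind has probability at most $CD^{-2}$. Slabs have finite Vapnik–Chervonenkis dimension, so their empirical frequencies have uniform error $O(m^{-1/2})$ in probability. Hence at most $Cm/D^2$ units contribute, for all $x$ at once. The Cauchy–Schwarz inequality bounds the error by a constant.

**Separation.** Fix $r<\Delta/2$. Closed balls of radius $r$ around inputs with opposite labels are disjoint. Finite linear combinations of ReLU units with biases are dense in the continuous functions on a compact set (Leshno et al., 1993). So there are finitely many unit vectors $u_l$ and reals $c_l$ with $y_i\sum_lc_l\langle u_l,\tilde x\rangle_+\ge2$ on the ball around each $x_i$.

Let $\varrho=1/\sum_l|c_l|$ and $A_l=\{j:\|w_j-u_l\|\le\varrho\}$. With probability tending to one, every $|A_l|\ge cm$. Set $h_j^-=0$ and $h_j^+=\sqrt{2m}\sum_lc_lu_l\mathbf 1_{j\in A_l}/|A_l|$, so that $\|h\|\le C$. For $j\in A_l$, the number $\langle u_l,\tilde x\rangle\mathbf 1_{\langle w_j,\tilde x\rangle>0}$ is within $\varrho$ of $\langle u_l,\tilde x\rangle_+$. Therefore $\langle\nabla q(0,z),h\rangle\ge1$ for $|z|\le r$, and normalizing $h$ gives Eq. (1). □

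### A.6 Proof of Theorem 3

Take $d=1$, parameters $(u,v)$, and two binary examples with margins

$$q_1=u\,\psi(\delta),\qquad q_2=v-Au\,\chi(\delta).$$

Here $\psi(\delta)=1-\delta^2/r_*^2$ for $|\delta|\le r_*$, and $\psi(\delta)=-\min\{1,K(|\delta|-r_*)\}$ otherwise. The function $\chi$ is Lipschitz with values in $[0,1]$. We choose $\chi$ and the constants $A\ge0$ and $K$ below. The best margin is $r_*$, attained at $(1,A+1)$.

Using $\theta=(1+A)(u,v)$ as the parameter gives $\|\nabla q\|\le1$ and Assumption 2. In the coordinates $(u,v)$ this divides all LRs by $(1+A)^2$. We write $\eta_t$ for the reduced LRs and keep $B$ unchanged. Only upper bounds on budgets are used. Projection never increases $u_+$ or $v_+$.

**Lemma 3** (Ceiling on the first parameter)**.** *Fix $\rho>0$ and $\kappa\in(0,1]$. There is $K=K(r_*,\rho,\kappa)$ with the following property. If the updates before a deterministic time $t'$ with $R_t<r_*/\sqrt\rho$ have budget at most $B^{\rho-c}$, then $\max_{t\le t'}u_t\le(\rho+2\kappa)U$ with probability tending to one.*

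*Proof.* The second example can only lower $u$. The first changes it by $X=\eta_tw\,\psi(\xi_t)/(1+e^{u_t\psi(\xi_t)})$. Here $w$ is its share of the minibatch, which has mean $1/2$ and is independent of $\xi_t$. Put

$$\bar u=(\rho+\kappa)U,\qquad\mu=2/\kappa,\qquad Z_t=e^{\mu(u_t-\bar u)_+}.$$

If $u_t\le\bar u+1$, then $Z_{t+1}\le Z_t+C\eta_t$. Otherwise $|X|\le1$ gives $Z_{t+1}\le Z_t(1+e^\mu X_+-X_-/2)$, where $X_-=(-X)_+$. We estimate this factor in two cases.

Suppose $R_t\ge r_*/\sqrt\rho$, and let $\pi$ be the density of $\xi_t$. On $|\delta|\le r_*$ we have $\pi(\delta)\le\pi(r_*)e^{\rho U\psi(\delta)}$. Therefore

$$\mathbb E_tX_+\le\eta_t\pi(r_*)\int_{-r_*}^{r_*}\psi e^{-\kappa U\psi}\,d\delta\le C\eta_t\pi(r_*)/U^2 .$$

On $[r_*,r_*+1/U]$ we have $\pi\ge c\,\pi(r_*)$, which gives $\mathbb E_tX_-\ge cK\eta_t\pi(r_*)/U^2$ once $U\ge K$. These constants do not depend on $K$. For large $K$ we obtain $\mathbb E_tZ_{t+1}\le Z_t$.

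Suppose $R_t<r_*/\sqrt\rho$. Lemma 1(a) gives $\mathbb E_tX_+\le\eta_t\mathbb E[B^{-\rho\psi(\xi_t)}\mathbf 1_{|\xi_t|\le r_*}]\le\eta_tB^{-\rho+o(1)}$.

Thus $\mathbb E_tZ_{t+1}\le(1+\epsilon_t)Z_t+C\eta_t$ with deterministic $\epsilon_t\ge0$ and $\sum_{t<t'}\epsilon_t=o(1)$. The process $Z_t/\prod_{j<t}(1+\epsilon_j)+C\sum_{j\ge t}\eta_j$ is a supermartingale that starts at or below $1+CB$. The maximal inequality gives $\max_{t\le t'}Z_t\le B^2$ with probability $1-O(1/B)$, which is the claim. □

**Part (a).** Take $A=0$, $\kappa=\min(\varepsilon/4,1)$, $\rho=1+\kappa$, and $t'=T+1$. Lemma 3 applies to every schedule and gives $u_{T+1}\le(1+3\kappa)U$. The first example at $\delta=r$ then has loss at least $\frac12B^{-(1+3\kappa)(1-r^2/r_*^2)}$.

**Part (b).** Choose $a<a'<a''<r_*<b$ with $a''\le a+\varepsilon$, $r_*\ge b-\varepsilon$, and $\rho=r_*^2/b^2>1-c$. Let $\kappa=(1-\rho)/4$ and $A=2/\kappa$. Let $\chi=0$ for $|\delta|\le a'$ and $\chi=1$ for $|\delta|\ge a''$.

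Let $t'$ be the first time with $R_t<a$, or $T+1$ if there is none. Before $t'$, every update with $R_t<r_*/\sqrt\rho=b$ has $R_t\in[a,b]$. Lemma 3 gives $u_t\le(1-2\kappa)U$ for all $t\le t'$, with probability tending to one.

An update raises $v$ by at most $\eta_t\min(1,e^{-q_2})$. Put $\bar v=(A(1-2\kappa)+1)U$. If $v_t\ge\bar v$, this increase is at most $\eta_t/B$ whenever $t<t'$ or $|\xi_t|\le a'$. By Lemma 1(a), the updates with $t\ge t'$ and $|\xi_t|>a'$ have expected budget at most $B^{1-a'^2/a^2+o(1)}=o(1)$. Hence $v_{T+1}\le\bar v+3$ with probability tending to one.

If $u_{T+1}\le(1-\kappa)U$, the first example has clean loss at least $\frac12B^{-1+\kappa}$. Otherwise the second example at $\delta=a''$ has

$$q_2\le\bar v+3-A(1-\kappa)U=3-U<0,$$

so the input margin is at most $a''$.

A schedule that does not sweep satisfies the hypothesis of part (b) for some $a$, $b$, and $c$. For a small tolerance, Eq. (2) then cannot hold with probability tending to one at both $r=0$ and $r=a''$. Together with Theorem 2, this proves the equivalence. □
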